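\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Stall}{\mathcal{S}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Superpolynomial convergence rates for the multiobjective Frank-Wolfe method without curvature of the feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known improvements on the $\Ord(1/k)$ rate of the multiobjective Frank-Wolfe method rely on a curved feasible set or on an interior limit point. We ask whether the objectives themselves can take the place of curvature, and we show that they can. Consider $m$ smooth, strongly convex objectives on an \emph{arbitrary} compact convex subset of $\R^n$. If the critical cone at the limit contains no line, then the iterates, the gap and all objective values converge at the rate $\exp(-ck^{1/(M+1)})$, where $M$ is a packing number of that cone. Strict complementarity is not needed, and the exponent is sharp when the cone is a ray. For $m\ge 2n-1$, a rate of this form holds from every starting point for almost every linear perturbation of the objectives. On polytopes, under strict complementarity, we find a threshold. If the Jacobian is injective along the face containing the limit, which requires a face of dimension at most $m-1$, then the method reaches this face in finitely many steps and converges linearly, with no away steps. If the face has dimension at least $m$, then a run that uses basic solutions of the subproblem and does not reach the face has the exact rate $\Theta(1/k)$ in every objective.
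\\[2mm]
{\bf keywords:} Frank-Wolfe method; multiobjective optimization; convergence rate; critical cone; zigzagging; face identification.
\end{abstract}

\section{Introduction}

We consider the multiobjective problem
\begin{equation}\label{prob}
\min_{x\in\X}F(x)=(F_1(x),\dots,F_m(x)),
\end{equation}
where $\X\subset\R^n$ is nonempty, compact and convex, and $\R^n$ carries the Euclidean norm. Two assumptions are in force throughout, for every $j\in\J:=\{1,\dots,m\}$.

\smallskip\noindent
{\bf (A1)} $F_j$ is differentiable on an open set containing $\X$, and $\nabla F_j$ is $L$-Lipschitz on $\X$.

\noindent
{\bf (A2)} $F_j$ is $\mu$-strongly convex on $\X$, with $0<\mu\le L$.
\smallskip

The multiobjective Frank-Wolfe (M-FW) method is due to Assun\c{c}\~ao, Ferreira and Prudente \cite{AFP}, who obtained an $\Ord(1/k)$ rate for convex problems. Gon\c{c}alves, Gon\c{c}alves and Melo \cite{GGM} proved faster rates in three situations. The rate is linear if the limit $x^*$ lies in the relative interior of $\X$. It is $\Ord(k^{-q/(q-1)})$ if $\X$ is $(\alpha,q)$-uniformly convex. If such a set contains no unconstrained weak Pareto point, the rate is linear for $q=2$ and $\Ord(k^{-q/(q-2)})$ for $q>2$, even without (A2). On polytopes, linear rates have been obtained by changing the algorithm, through away steps \cite{Away} or pairwise steps \cite{FanTang}. Recent work on step sizes \cite{CZTY} and on averaged gradients \cite{CZZW} gives sublinear bounds.

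The three hypotheses of \cite{GGM} have scalar counterparts \cite{GM,GH,KAP}; see \cite{Survey,Pokutta} for the present state of the scalar theory, and \cite{Halbey} for lower bounds on curved sets. The scalar obstruction is also well understood. If the minimizer lies in the relative interior of a proper face of a polytope, of positive dimension, the iterates typically zigzag and the rate is essentially $1/k$ \cite{CC,Wolfe}. The first example of \cite[Section~5]{GGM} displays the same slowdown with two objectives.

Zigzagging, however, means moving back and forth. M-FW decreases \emph{every} objective at every step, so an objective with a nonzero slope along a line permits motion in only one of its two directions. This suggests a question that has no scalar counterpart: \emph{can additional objectives replace the curvature of the feasible set?} We have not found this question in the literature. We answer it in terms of the critical cone
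\begin{equation}\label{critcone}
K(x^*):=\{v\in\mathcal T(x^*):\ \inner{\nabla F_j(x^*)}{v}\le0\ \text{ for all } j\in\J\},
\end{equation}
where $\mathcal T(x^*)$ is the tangent cone of $\X$ at $x^*$.

Our main result, Theorem~\ref{main}, shows that the unmodified method converges faster than every power of $k$ whenever $K(x^*)$ contains no line. The set $\X$ is arbitrary; to our knowledge, the best previous bound for a boundary limit on a general convex set was $\Ord(1/k)$. The stepsizes need not be bounded away from zero, and convergence need not be linear: in a planar example with two objectives the exact rate is $\exp(-\Theta(\sqrt k))$. The proof therefore works with blocks of iterations on many scales instead of a one-step contraction. We then derive a generic result and a result for the spectrahedron. For polytopes, Theorem~\ref{poly} locates the threshold between linear convergence and zigzagging. Table~\ref{tab} summarizes the results. The rates in \cite{GGM} are stated for the smallest of the $m$ objective errors, whereas ours hold for each of them.

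\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|}
\hline
Result & Feasible set & Further hypothesis & Rate\\ \hline
\cite{AFP} & convex & none & $\Ord(1/k)$\\ \hline
\cite{GGM} & convex & $x^*$ in the relative interior & linear\\ \hline
\cite{GGM} & $(\alpha,q)$-unif.\ convex, $q>2$ & none & $\Ord(k^{-q/(q-1)})$\\ \hline
\cite{GGM} & $(\alpha,q)$-unif.\ convex, $q>2$ & no unconstrained weak Pareto point & $\Ord(k^{-q/(q-2)})$\\ \hline\hline
Theorem~\ref{main} & convex & $K(x^*)$ contains no line & $\Ord(e^{-ck^{1/(M+1)}})$\\ \hline
Corollary~\ref{generic} & convex & $m\ge2n-1$, generic linear terms & $\Ord(e^{-ck^{\beta}})$\\ \hline
Corollary~\ref{spec} & spectrahedron & (SC), (R) & $\Ord(e^{-ck^{\beta}})$\\ \hline
Theorem~\ref{poly}(a) & polytope & (SC), (R) & linear\\ \hline
Theorem~\ref{poly}(b) & polytope & (SC), $\dim\Phi\ge m$, $\Phi$ not reached & $\Theta(1/k)$\\ \hline
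\end{tabular}
\caption{Rates for M-FW under (A1) and (A2). Here $\Phi$ is the smallest face containing $x^*$, (SC) is strict complementarity, and (R) says that the Jacobian at $x^*$ is injective along $\Phi$. The last row assumes basic solutions of the subproblem.}\label{tab}
\end{table}

Two ingredients of the main proof have precedents. Bounding the number of scales by a packing of directions is in the spirit of the length estimates for self-contracted curves \cite{MP,DDDL}. The product potential in Step~3 is modelled on Radzik's analysis of Newton's method for fractional optimization \cite{Radzik}. We also note that the M-FW subproblem is stronger than a single linear minimization, so our results do not conflict with lower bounds for that oracle. Other stronger subproblems are used to reduce zigzagging in the scalar method of \cite{kFW}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:alg} recalls the algorithm and proves the lemmas on which the analysis rests. The rates are proved in Section~\ref{sec:main}, and Section~\ref{sec:ex} gives examples showing their sharpness. Section~\ref{sec:end} concludes.

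\section{Preliminary material}\label{sec:prelim}

Let $D$ be the diameter of $\X$, let $B:=\max_{j\in\J}\max_{x\in\X}\|\nabla F_j(x)\|$, and let $JF(x)$ be the $m\times n$ Jacobian. Inequalities between vectors are componentwise. The tangent cone $\mathcal T(x)$ is the closed cone generated by $\X-x$.

A closed convex cone $K$ is \emph{pointed} if it contains no line. Thus the cone \eqref{critcone} is pointed exactly when $JF(x^*)$ is injective on the subspace $\mathcal T(x^*)\cap(-\mathcal T(x^*))$. We write $M(K)$ for the largest number of unit vectors in $K$ whose pairwise distances are at least $\mu/(4L)$. Then $M(\{0\})=0$, and $M(K)=1$ if $K$ is a ray. Comparing volumes gives
\begin{equation}\label{pack}
M(K)\le(1+8L/\mu)^{\dim K}.
\end{equation}

A point $x\in\X$ is \emph{weak Pareto optimal} if no $y\in\X$ satisfies $F(y)<F(x)$. We use the gap function and the merit function of \cite{TFY},
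\[
g(x):=\max_{y\in\X}\min_{j\in\J}\inner{\nabla F_j(x)}{x-y},\qquad
u(x):=\max_{y\in\X}\min_{j\in\J}\big(F_j(x)-F_j(y)\big).
\]
In the notation of \cite{GGM}, $g=-\theta^{FW}$. By convexity, $0\le u\le g$, and both functions vanish exactly at the weak Pareto points. Both are continuous, and $g$ is $(B+LD)$-Lipschitz because each map $x\mapsto\inner{\nabla F_j(x)}{x-y}$ is.

Convexity and (A1) show that, for $x,y\in\X$,
\begin{equation}\label{desc}
F_j(y)\le F_j(x)\ \Longrightarrow\
\inner{\nabla F_j(x)}{y-x}\le0\quad\text{and}\quad
\inner{\nabla F_j(y)}{y-x}\le\tfrac L2\|y-x\|^2.
\end{equation}
We also need Hoffman's error bound in the following form.

\begin{lemma}[\cite{Hoffman}]\label{hoff}
Let $P$ be a matrix, let $a_1,\dots,a_m\in\R^n$, and let $K=\{v: Pv=0,\ \inner{a_j}{v}\le0 \text{ for all } j\}$. There is $H>0$ such that $\operatorname{dist}(v,K)\le H\big(\|Pv\|+\max\{0,\max_j\inner{a_j}{v}\}\big)$ for all $v\in\R^n$.
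\end{lemma}

\section{Multiobjective Frank-Wolfe algorithm and basic properties}\label{sec:alg}

We study the algorithm of \cite{AFP} with the stepsize used in \cite{GGM}.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf M-FW algorithm.} Choose $x^0\in\X$. For $k=0,1,\dots$:
\begin{itemize}
\item[(1)] Find $p^k\in\argmin_{y\in\X}\max_{j\in\J}\inner{\nabla F_j(x^k)}{y-x^k}$. Put $d^k:=p^k-x^k$ and $g_k:=g(x^k)$.
\item[(2)] Stop if $g_k=0$.
\item[(3)] Put $\gamma_k:=\min\{1,\ g_k/(L\|d^k\|^2)\}$ and $x^{k+1}:=x^k+\gamma_kd^k$.
\end{itemize}
\end{minipage}}
\medskip

\begin{remark}
Any minimizer may be chosen in step (1). If $\X$ is a polytope, this step is the linear program
\begin{equation}\label{LP}
\min\{t:\ y\in\X,\ \inner{\nabla F_j(x^k)}{y-x^k}\le t\ \text{ for all } j\in\J\}.
\end{equation}
We call $p^k$ \emph{basic} if $(p^k,-g_k)$ is a vertex of the feasible set of \eqref{LP}. A basic solution always exists, and a unique solution is basic.
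\end{remark}

A finite run ends at a weak Pareto point, so we fix an infinite run. All constants below may depend on this run unless we say otherwise. Write $u_k:=u(x^k)$ and $\ell_k:=\|x^{k+1}-x^k\|$. By step (3),
\begin{equation}\label{short}
\gamma_k<1\quad\Longrightarrow\quad g_k=L\gamma_k\|d^k\|^2,\qquad \ell_k\ge\frac{g_k}{LD},\qquad \gamma_k=\frac{L\ell_k^2}{g_k}.
\end{equation}
The first lemma collects standard facts; compare \cite[Section~3]{GGM}.

\begin{lemma}\label{basic}
For all $k$ and $j$,
\begin{equation}\label{decrease}
F_j(x^{k+1})\le F_j(x^k)-\tfrac12\gamma_kg_k,\qquad 0<u_{k+1}\le(1-\tfrac12\gamma_k)u_k .
\end{equation}
Moreover, $u_k=\Ord(1/k)$, and $x^k$ converges to a weak Pareto point $x^*$. With $\rho_k:=\|x^k-x^*\|$ and $h_j(x^k):=F_j(x^k)-F_j(x^*)$,
\begin{equation}\label{compare}
\tfrac\mu8\rho_k^2\le u_k\le g_k\le(B+LD)\rho_k,\qquad 0<h_j(x^k)\le B\rho_k,\qquad \min_{j\in\J}h_j(x^k)\le u_k .
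\end{equation}
\end{lemma}

\begin{proof}
By (A1), $F_j(x^{k+1})\le F_j(x^k)-\gamma_kg_k+\frac L2\gamma_k^2\|d^k\|^2$, and $L\gamma_k\|d^k\|^2\le g_k$. This proves the first inequality in \eqref{decrease}. Hence $u_k>0$ and $u_{k+1}\le u_k-\gamma_kg_k/2$, and the second inequality follows from $g_k\ge u_k$. Since $\gamma_k\ge\min\{1,u_k/(LD^2)\}$, we get $1/u_{k+1}-1/u_k\ge\frac12\min\{1/u_0,1/(LD^2)\}$. So $u_k=\Ord(1/k)$.

For $l\ge k$ we have $F(x^l)\le F(x^k)$. Taking $y=(x^k+x^l)/2$ in the definition of $u_k$ and using (A2) gives $u_k\ge\frac\mu8\|x^k-x^l\|^2$. Therefore $x^k$ converges, and its limit satisfies $u(x^*)=g(x^*)=0$. The bounds \eqref{compare} follow by letting $l\to\infty$, by the Lipschitz continuity of $g$ and $F_j$, and by taking $y=x^*$ in $u_k$.
\end{proof}

Next we record the dual form of step (1). Define
\[
\C(x):=\operatorname{conv}\{\nabla F_j(x):j\in\J\},\qquad
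\C^*:=\Big\{\xi\in\C(x^*):\ x^*\in\argmin_{y\in\X}\inner{\xi}{y}\Big\}.
\]

\begin{lemma}\label{mult}
For every $k$ there is $\xi^k\in\C(x^k)$ such that $p^k$ minimizes $\inner{\xi^k}{\cdot}$ over $\X$ and
\[
g_k=\inner{\xi^k}{x^k-p^k}\ge\inner{\xi^k}{x^*-p^k}.
\]
Every cluster point of $(\xi^k)$ lies in $\C^*$. In particular, $\C^*\ne\emptyset$.
\end{lemma}

\begin{proof}
By the minimax theorem, $g_k=\min_{\xi\in\C(x^k)}\max_{y\in\X}\inner{\xi}{x^k-y}$. Let $\xi^k$ attain the minimum, so that $(\xi^k,p^k)$ is a saddle point. The displayed inequality holds because $\inner{\xi^k}{x^*-x^k}\le0$ by \eqref{desc}. Finally, pass to the limit in $\inner{\xi^k}{x^k-y}\le g_k$ for each $y\in\X$.
\end{proof}

By \eqref{decrease}, slow convergence can only come from small stepsizes. We call a unit vector a \emph{stalling direction} if it is the limit of $d^k/\|d^k\|$ along a subsequence on which $\gamma_k\to0$. Let $\Stall$ be the set of stalling directions.

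\begin{lemma}\label{stall}
Along any subsequence with $\gamma_k\to0$, both $\sqrt{g_k}$ and $\rho_k$ are $o(\|d^k\|)$. Consequently, $\Stall\subset K(x^*)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{short} and \eqref{compare}. Thus, if $d^k/\|d^k\|\to v$ along such a subsequence, then also $(p^k-x^*)/\|d^k\|\to v$, and so $v\in\mathcal T(x^*)$. The inequalities $\inner{\nabla F_j(x^k)}{d^k}<0$ give $JF(x^*)v\le0$.
\end{proof}

The next lemma is the key estimate. It says that if a short chord of the trajectory is nearly parallel to a long chord with the same endpoint, then the stepsizes along the short chord cannot be too small.

\begin{lemma}\label{turn}
Let $a<a'<b$, and put $v:=x^b-x^a$ and $w:=x^b-x^{a'}$. Suppose that
\[
\|w\|\le\frac{\mu}{2L}\|v\|\qquad\text{and}\qquad\Big\|\frac{v}{\|v\|}-\frac{w}{\|w\|}\Big\|\le\frac{\mu}{2L}.
\]
Then $g_a\sum_{i=a'}^{b-1}\gamma_i\ge\frac\mu4\|v\|\,\|w\|$.
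\end{lemma}

\begin{proof}
The vectors $v$ and $w$ are nonzero by \eqref{decrease}. Fix $j\in\J$. By (A1), (A2) and the second hypothesis,
\[
\inner{\nabla F_j(x^b)-\nabla F_j(x^a)}{w}\ge\|w\|\Big(\mu\|v\|-L\|v\|\frac{\mu}{2L}\Big)=\frac\mu2\|v\|\,\|w\|.
\]
By \eqref{desc} and the first hypothesis, $\inner{\nabla F_j(x^b)}{w}\le\frac L2\|w\|^2\le\frac\mu4\|v\|\,\|w\|$. Hence
\[
-\inner{\nabla F_j(x^a)}{w}\ge\tfrac\mu4\|v\|\,\|w\|.
\]
Let $\Gamma:=1-\prod_{i=a'}^{b-1}(1-\gamma_i)$, so that $0<\Gamma\le\sum_{i=a'}^{b-1}\gamma_i$. The point $\bar p:=x^{a'}+w/\Gamma$ is a convex combination of $p^{a'},\dots,p^{b-1}$, and therefore lies in $\X$. Using \eqref{desc} once more,
\[
\inner{\nabla F_j(x^a)}{x^a-\bar p}=\inner{\nabla F_j(x^a)}{x^a-x^{a'}}-\frac{\inner{\nabla F_j(x^a)}{w}}{\Gamma}\ge\frac{\mu\|v\|\,\|w\|}{4\Gamma}.
\]
This holds for every $j$, so the right-hand side is a lower bound for $g_a$.
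\end{proof}

\section{Convergence rates without curvature}\label{sec:main}

We begin with the result for arbitrary convex sets. By Lemma~\ref{stall}, it applies with $K=K(x^*)$ whenever the critical cone is pointed.

\begin{theorem}\label{main}
Let $K$ be a pointed closed convex cone containing $\Stall$, and let $M:=M(K)$. There are $C,c>0$ such that, for all $k$,
\begin{equation}\label{rate}
\|x^k-x^*\|+g_k+\max_{j\in\J}h_j(x^k)\le C\exp\big(-c\,k^{1/(M+1)}\big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{compare}, it suffices to prove a bound of this form for $u_k$. If $K=\{0\}$, then $\Stall$ is empty. Hence $\inf_k\gamma_k>0$, and \eqref{decrease} gives linear convergence. From now on let $K\ne\{0\}$.

\smallskip\noindent\emph{Step 1: slow intervals.}
Since $K$ is pointed, there are a unit vector $\nu$ and $\sigma\in(0,1/2]$ with $\inner{\nu}{v}\ge2\sigma\|v\|$ on $K$. Let $\eta:=\sigma\mu/(16L)$. There is $\bar\gamma\in(0,1)$ such that, whenever $\gamma_k\le\bar\gamma$, the vector $d^k/\|d^k\|$ is within $\eta$ of a unit vector of $K$. Otherwise compactness would give a stalling direction outside $K$.

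Call an integer interval $[a,b)=\{a,\dots,b-1\}$ \emph{slow} if $\gamma_i\le\bar\gamma$ throughout it. For a slow interval define
\[
R(a,b):=\sum_{i=a}^{b-1}\ell_i,\qquad G(a,b):=\min_{a\le i<b}g_i.
\]
Each step in it satisfies $\inner{\nu}{x^{i+1}-x^i}\ge\sigma\ell_i$. Together with \eqref{short}, this gives
\begin{equation}\label{slow}
\sigma R(a,b)\le\|x^b-x^a\|\le R(a,b),\qquad \sum_{i=a}^{b-1}\gamma_i\le\frac{L\,R(a,b)^2}{G(a,b)}.
\end{equation}
Since $K$ is convex, $x^b-x^a$ is within $\eta R(a,b)\le(\eta/\sigma)\|x^b-x^a\|$ of a nonzero vector of $K$. So its direction $(x^b-x^a)/\|x^b-x^a\|$ is within $2\eta/\sigma=\mu/(8L)$ of a unit vector of $K$.

\smallskip\noindent\emph{Step 2: chains are short.}
Let $\Lambda:=4L/(\mu\sigma^2)$. A \emph{chain of length $t$} consists of indices $a_t<\dots<a_1<b$ such that $[a_t,b)$ is slow and
\begin{equation}\label{chain}
R(a_s,b)>\Lambda\,R(a_r,b)\max\Big\{1,\frac{g_{a_s}}{G(a_r,b)}\Big\}\qquad(1\le r<s\le t).
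\end{equation}
We claim that every chain has length at most $M$.

Fix $r<s$, and put $v=x^b-x^{a_s}$ and $w=x^b-x^{a_r}$. By \eqref{slow} and \eqref{chain}, $\|w\|\le\|v\|/(\sigma\Lambda)\le\frac{\mu}{2L}\|v\|$. If the directions of $v$ and $w$ were within $\mu/(2L)$ of each other, then Lemma~\ref{turn} and \eqref{slow} would give
\[
\frac{\mu\sigma^2}{4}R(a_s,b)R(a_r,b)\le g_{a_s}\frac{L\,R(a_r,b)^2}{G(a_r,b)},
\]
contrary to \eqref{chain}. The directions of the $t$ chords $x^b-x^{a_r}$ are therefore more than $\mu/(2L)$ apart. By Step~1, $K$ contains $t$ unit vectors that are more than $\mu/(4L)$ apart. Hence $t\le M$.

\smallskip\noindent\emph{Step 3: long slow intervals contain long chains.}
Fix $\varepsilon\in(0,u_0]$. Let $W:=\lceil2\Lambda\rceil$, let $N\ge3$ be the least integer with
\begin{equation}\label{defN}
2^{N-2}>\frac{LB^2D^4}{\sigma\varepsilon^3},
\end{equation}
and put $Q:=NW$. We show by induction on $t$ that every slow interval $I$ of $Q^{t-1}$ indices on which $g_i\ge\varepsilon$ contains a chain of length $t$, in the sense that $[a_t,b)\subset I$.

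For $t=1$ a single step is a chain. Assume the claim for $t$, and suppose that such an interval with $Q^t$ indices contains no chain of length $t+1$. Cut it into $N$ consecutive groups, and cut each group into $W$ consecutive blocks of $Q^{t-1}$ indices. Let $R_s$ be the sum of the $\ell_i$ over group $s$. Let $G_s$ be the minimum of the $g_i$ over groups $1,\dots,s$.

Fix $s\in\{3,\dots,N\}$. On some block of group $s$, the sum of the $\ell_i$ is at most $R_s/W$. By induction, this block contains a chain $a_t<\dots<a_1<b$. Choose an index $a$ in the first $s-2$ groups with $g_a=G_{s-2}$. The choice $a_{t+1}:=a$ does not give a chain, so for some $r\le t$,
\[
R_{s-1}\le R(a,b)\le\Lambda\,R(a_r,b)\max\Big\{1,\frac{G_{s-2}}{G(a_r,b)}\Big\}\le\frac{R_s}{2}\cdot\frac{G_{s-2}}{G_s}.
\]
The first inequality holds because $[a,b)$ contains group $s-1$. The last uses $G(a_r,b)\ge G_s$ and $G_{s-2}\ge G_s$. Thus the quantity $\psi_s:=G_sG_{s-1}/R_s$ satisfies
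\[
\psi_s\le\tfrac12\psi_{s-1}\qquad(3\le s\le N).
\]
On the other hand, $\varepsilon\le G_s\le BD$, and $\varepsilon/(LD)\le R_s\le D/\sigma$ by \eqref{short} and \eqref{slow}. Hence
\[
\frac{\sigma\varepsilon^2}{D}\le\psi_N\le2^{-(N-2)}\psi_2\le2^{-(N-2)}\frac{LB^2D^3}{\varepsilon}.
\]
This contradicts \eqref{defN} and completes the induction.

\smallskip\noindent\emph{Step 4: counting.}
Fix $k$ and take $\varepsilon=u_k$. Then $g_i\ge u_i\ge\varepsilon$ for all $i\le k$. By Steps~2 and~3, any $Q^M$ consecutive indices below $k$ include one with $\gamma_i>\bar\gamma$. So \eqref{decrease} gives $u_k\le(1-\bar\gamma/2)^{\lfloor k/Q^M\rfloor}u_0$, and therefore
\[
k\le Q^M\Big(1+\frac2{\bar\gamma}\log\frac{u_0}{u_k}\Big).
\]
By \eqref{defN}, $Q\le C_1(1+\log(u_0/u_k))$ with $C_1$ independent of $k$. It follows that $k\le C_2(1+\log(u_0/u_k))^{M+1}$, which is the required bound on $u_k$.
\end{proof}

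\begin{remark}
(i) The rate is linear if $K(x^*)=\{0\}$, and it is $\exp(-c\sqrt k)$ if $K(x^*)$ is a ray. Proposition~\ref{sharp} shows that the latter cannot be improved. In general, \eqref{pack} bounds $M$ in terms of $L/\mu$ and the dimension of the cone alone.

(ii) Let $\X$ be an $\ell_q$-ball with $q>2$, and let $x^*$ be on its boundary. If $JF(x^*)$ is injective on the tangent hyperplane, then \eqref{rate} replaces the polynomial rates of \cite{GGM}. This is so even if $x^*$ is an unconstrained weak Pareto point.
\end{remark}

The hypothesis of Theorem~\ref{main} concerns the unknown limit. With enough objectives it generically holds at all boundary points simultaneously. The argument is the dimension count of Whitney's immersion theorem.

\begin{corollary}\label{generic}
Let $m\ge2n-1$ and $\beta:=\big(1+(1+8L/\mu)^n\big)^{-1}$. For Lebesgue almost every $E\in\R^{m\times n}$, every infinite run of M-FW for the objective $F(x)+Ex$, from any starting point, satisfies \eqref{rate} with exponent $\beta$ in place of $1/(M+1)$.
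\end{corollary}

\begin{proof}
The perturbed objective satisfies (A1) and (A2) with the same constants. Its Jacobian fails to be injective somewhere on the boundary $\partial\X$ only if $E$ belongs to
\[
Z:=\{Y-JF(x):\ x\in\partial\X,\ \operatorname{rank}Y<n\}.
\]
The metric projection onto $\X$ is a Lipschitz map from a large sphere onto $\partial\X$. In a matrix of rank less than $n$, some column is a combination of the others. Such matrices are therefore covered by $n$ polynomial images of $\R^{(m+1)(n-1)}$. So $Z$ has Hausdorff dimension at most $(m+2)(n-1)<mn$, and it is a null set.

Let $E\notin Z$. If $x^*\in\partial\X$, then $K(x^*)$ is pointed, and we apply Theorem~\ref{main} and \eqref{pack}. If $x^*$ is an interior point, then $\rho_k\to0$ R-linearly by \cite[Theorem~6 and Remark~2]{GGM}, and we apply \eqref{compare}.
\end{proof}

On structured sets, far fewer objectives suffice. Let $\Phi$ be the smallest face of $\X$ containing $x^*$. Then $x^*$ lies in the relative interior of $\Phi$. Put
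\[
T:=\operatorname{span}(\Phi-x^*),\qquad K_\Phi:=\{v\in T:\ JF(x^*)v\le0\}.
\]
We consider a strict complementarity condition and a rank condition.

\smallskip\noindent
{\bf (SC)} $\argmin_{y\in\X}\inner{\xi}{y}=\Phi$ for every $\xi\in\C^*$.

\noindent
{\bf (R)} $JF(x^*)$ is injective on $T$; equivalently, $K_\Phi$ is pointed.
\smallskip

\begin{remark}\label{remSC}
(i) Every $\xi\in\C^*$ is orthogonal to $T$. Hence $JF(x^*)T$ lies in a hyperplane of $\R^m$, and (R) forces $\dim\Phi\le m-1$. For $m=1$, (R) says that $x^*$ is an extreme point.

(ii) For $m=1$, (SC) is the usual condition of \cite{GM}. If $\Phi$ is a facet of a full-dimensional polytope, (SC) is equivalent to $0\notin\C(x^*)$. This means that $x^*$ is not an unconstrained weak Pareto point, which is the condition $\tilde\theta(x^*)\ne0$ of \cite{GGM}.
\end{remark}

On the spectrahedron, curvature takes care of the directions that leave $\Phi$, and the objectives need only control $\Phi$ itself. If $x^*$ has rank $r$, then $\dim\Phi=r(r+1)/2-1$, whatever the size of the matrices. For $m=r=1$, the next result reduces to the known linear rate at rank-one solutions \cite{Garber}.

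\begin{corollary}\label{spec}
Let $\X$ be the set of positive semidefinite symmetric matrices of a given size with trace one, with the Frobenius norm. If (SC) and (R) hold, then \eqref{rate} holds with $M=M(K_\Phi)\le(1+8L/\mu)^{m-1}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, Lemma~\ref{stall}, \eqref{pack} and Remark~\ref{remSC}(i), it suffices to show that $\Stall\subset T$. Let $\Pi$ be the orthogonal projector onto the range of $x^*$, and let $r$ be its rank. Then $T=\{v: v=\Pi v\Pi,\ \operatorname{tr}v=0\}$. Each $d^k$ has trace zero, so we may assume $\Pi\ne I$.

Take a subsequence along which $\gamma_k\to0$, $d^k/\|d^k\|\to v$ and $\xi^k\to\xi\in\C^*$. By (SC), the least eigenvalue of $\xi$ has multiplicity exactly $r$. Let $\lambda_k$ be the least eigenvalue of $\xi^k$, and let $\Pi_k$ be the spectral projector of its $r$ least eigenvalues. For some $\alpha>0$ and all large $k$ in the subsequence,
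\[
\xi^k-\lambda_kI\succeq\alpha(I-\Pi_k),\qquad p^k=\Pi_kp^k\Pi_k,\qquad x^*\succeq\alpha\Pi.
\]
By Lemma~\ref{mult},
\[
g_k\ge\inner{\xi^k-\lambda_kI}{x^*}\ge\alpha^2\inner{I-\Pi_k}{\Pi}=\tfrac12\alpha^2\|\Pi_k-\Pi\|^2 .
\]
Lemma~\ref{stall} now gives $\|p^k-\Pi p^k\Pi\|\le2\|\Pi_k-\Pi\|=o(\|d^k\|)$ and $\rho_k=o(\|d^k\|)$. Thus $v$ is the limit of $(\Pi p^k\Pi-x^*)/\|d^k\|$. So $v=\Pi v\Pi$, and $v\in T$.
\end{proof}

We turn to polytopes. Let $P$ be the orthogonal projector onto $T^\perp$, and let $z_k:=\|P(x^k-x^*)\|\le\rho_k$. Note that $z_k=0$ exactly when $x^k\in\Phi$. The following lemma does not use (R). It improves the bound $g_k\ge\frac\mu8\rho_k^2$ of \eqref{compare} to a linear one along the run.

\begin{lemma}\label{eb}
Let $\X$ be a polytope and assume (SC). There are $k_0$ and $\kappa>0$ such that
\[
p^k\in\Phi,\qquad z_{k+1}=(1-\gamma_k)z_k,\qquad g_k\ge\kappa\rho_k\qquad\text{for all }k\ge k_0.
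\]
\end{lemma}

\begin{proof}
By (SC), Lemma~\ref{mult} and the compactness of $\C^*$, there are $k_0$ and $\alpha>0$ such that $\inner{\xi^k}{w-x^*}\ge\alpha$ for every vertex $w\notin\Phi$ and every $k\ge k_0$. No such vertex minimizes $\inner{\xi^k}{\cdot}$. Hence $p^k\in\Phi$, which gives the formula for $z_{k+1}$.

If $x^k\notin\Phi$, write $x^k=(1-t)y+t\bar w$, where $y\in\Phi$ and $\bar w$ is a convex combination of vertices outside $\Phi$. Then $z_k\le tD$ and
\[
g_k=\inner{\xi^k}{x^k-p^k}\ge t\inner{\xi^k}{\bar w-p^k}\ge t\inner{\xi^k}{\bar w-x^*}\ge\alpha t .
\]
Thus $z_k\le Dg_k/\alpha$, and this also holds if $x^k\in\Phi$.

Let $v:=x^*-x^k$, and let $\bar v$ be its projection onto $K_\Phi$, so that $\|\bar v\|\le\rho_k$. By \eqref{desc}, $\inner{\nabla F_j(x^*)}{v}\le\frac L2\rho_k^2$. Lemma~\ref{hoff} and \eqref{compare} give
\[
\|\bar v-v\|\le H\big(z_k+\tfrac L2\rho_k^2\big)\le H'g_k,
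\]
with $H'$ independent of $k$. Since $JF(x^*)\bar v\le0$, we have, for every $j$,
\[
-\inner{\nabla F_j(x^k)}{\bar v}\ge\inner{\nabla F_j(x^*)-\nabla F_j(x^k)}{\bar v}\ge\mu\rho_k^2-LH'\rho_kg_k .
\]
Choose $r>0$ such that $\Phi$ contains the ball of radius $r$ about $x^*$ in $x^*+T$. Use the point $x^*+r\bar v/\rho_k\in\Phi$ in the definition of $g_k$. As $\inner{\nabla F_j(x^k)}{x^k-x^*}\ge0$ by \eqref{desc}, we obtain $g_k\ge r(\mu\rho_k-LH'g_k)$. So we may take $\kappa=r\mu/(1+rLH')$.
\end{proof}

\begin{theorem}\label{poly}
Let $\X$ be a polytope and assume (SC).
\begin{itemize}
\item[(a)] If (R) holds, then $x^k\in\Phi$ for all large $k$, and $\rho_k$, $g_k$ and every $h_j(x^k)$ converge to zero R-linearly. Moreover, $K_\Phi\ne\{0\}$. In other words, a point satisfying (SC) and $K_\Phi=\{0\}$ is never the limit of an infinite run: it can only be reached in finitely many steps.
\item[(b)] Suppose that $\dim\Phi\ge m$, or that (R) fails and all differences $F_j-F_1$ are affine. Suppose also that the solutions $p^k$ are basic. Then either $x^k\in\Phi$ for all large $k$, or
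\[
h_j(x^k)=\Theta(1/k)\qquad\text{for every }j\in\J.
\]
The second alternative holds if $x^0\notin\Phi$ and no stepsize equals one.
\end{itemize}
\end{theorem}

\begin{proof}
Throughout, $k\ge k_0$, and we enlarge $k_0$ when necessary.

(a) By (R), the map $s\mapsto\|Ps\|+\sum_j|\inner{\nabla F_j(x^*)}{s}|$ is a norm on $\R^n$. For $s=x^{k+1}-x^k$, Lemma~\ref{eb} gives $\|Ps\|=z_k-z_{k+1}$. By (A1) and \eqref{decrease},
\[
|\inner{\nabla F_j(x^*)}{s}|\le F_j(x^k)-F_j(x^{k+1})+L\max\{\rho_k,\rho_{k+1}\}\,\ell_k .
\]
Let $V_k:=z_k+\sum_jh_j(x^k)$. Since $\rho_k\to0$, the last term can be absorbed, and for some $A>0$,
\begin{equation}\label{V}
\ell_k\le A(V_k-V_{k+1}),\qquad 0<V_k\le(1+mB)\rho_k\le\frac{1+mB}{\kappa}\,g_k .
\end{equation}
If $\gamma_k<1$, then $g_k\le LD\ell_k$ by \eqref{short}. If $\gamma_k=1$, then $g_k\le B\|d^k\|=B\ell_k$. So $V_k$ is bounded by a constant multiple of $V_k-V_{k+1}$, and $V_k\to0$ linearly. As $\rho_k\le\sum_{i\ge k}\ell_i\le AV_k$, the rates follow from \eqref{compare}.

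Suppose that $z_k>0$ for all $k\ge k_0$. Then $\gamma_k<1$ for these $k$, and \eqref{short} and \eqref{V} give
\[
\gamma_k=L\ell_k\cdot\frac{\ell_k}{g_k}=\Ord(\ell_k).
\]
Hence $\sum_k\gamma_k<\infty$, and $z_k=z_{k_0}\prod_{i=k_0}^{k-1}(1-\gamma_i)$ has a positive limit. This contradicts $x^k\to x^*$. So $z_k=0$ for some $k\ge k_0$, and then for all later $k$. From that point on $d^k\in T$, and any cluster point of $d^k/\|d^k\|$ is a unit vector in $K_\Phi$.

(b) Under either hypothesis, for each $k$ there is a nonzero $v\in T$ such that the numbers $\inner{\nabla F_j(x^k)}{v}$, $j\in\J$, have a common value $\omega$. Indeed, in the first case this imposes only $m-1$ linear conditions. In the second case we take $v\in T\cap\ker JF(x^*)$. If $p^k$ were in the relative interior of $\Phi$, both points $(p^k,-g_k)\pm\epsilon(v,\omega)$ would be feasible for \eqref{LP} for small $\epsilon>0$, and $p^k$ would not be basic.

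So $p^k$ lies on the relative boundary of $\Phi$, and $\|d^k\|\ge\delta$ for some $\delta>0$ and all large $k$. Hence $\gamma_k\to0$. We may assume that $\gamma_k\le1/2$ for $k\ge k_0$, so that
\begin{equation}\label{gg}
L\delta^2\gamma_k\le g_k\le LD^2\gamma_k,\qquad \rho_k\le LD^2\gamma_k/\kappa .
\end{equation}
If $z_{k_0}=0$, the first alternative holds. Assume that $z_{k_0}>0$, and let $S_k:=\sum_{i\ge k}\gamma_i^2$. Summing \eqref{decrease} and using \eqref{gg} and Lemma~\ref{eb}, we obtain
\begin{equation}\label{hlow}
h_j(x^k)\ge\frac12\sum_{i\ge k}\gamma_ig_i\ge\frac{L\delta^2}{2}S_k,\qquad
h_j(x^k)\ge\frac\kappa2\sum_{i\ge k}\gamma_iz_i=\frac\kappa2z_k .
\end{equation}

For the upper bound, \eqref{compare} and \eqref{hlow} give $S_k=\Ord(u_k)=\Ord(1/k)$. So some $i\in[k,2k)$ has $\gamma_i=\Ord(1/k)$. By monotonicity and \eqref{gg}, $h_j(x^{2k})\le B\rho_i=\Ord(1/k)$. Monotonicity extends this to odd indices.

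For the lower bound, take $\xi=\sum_j\lambda_j\nabla F_j(x^*)\in\C^*$, with convex weights $\lambda_j$. Since $\xi\perp T$, (A1) gives $\sum_j\lambda_jh_j(x^k)\le Bz_k+\frac L2\rho_k^2$. By \eqref{gg} and \eqref{hlow}, there is $C\ge1$ with $S_k\le C(z_k+\gamma_k^2)$. As $S_{k+1}=S_k-\gamma_k^2$, it follows that
\[
\frac{S_{k+1}}{z_{k+1}}\le\frac{(1-1/C)\,S_k/z_k+1}{1-\gamma_k}.
\]
Because $\gamma_k\to0$, the ratio $S_k/z_k$ is bounded, say by $C'$.

Now let $k$ be so large that $4z_k<z_{k_0}$, and let $l>k_0$ be the first index with $z_l\le4z_k$. Then $z_l\ge z_{l-1}/2>2z_k$. Hence $l<k$ and
\[
\frac12>\frac{z_k}{z_l}=\prod_{i=l}^{k-1}(1-\gamma_i)\ge1-\sum_{i=l}^{k-1}\gamma_i .
\]
By the Cauchy--Schwarz inequality, $\frac14\le kS_l\le C'kz_l\le4C'kz_k$. So $z_k\ge1/(16C'k)$, and \eqref{hlow} gives $h_j(x^k)=\Omega(1/k)$.

Finally, $\Phi$ is a face, so a step with $\gamma_k<1$ cannot lead from a point outside $\Phi$ to a point of $\Phi$. This proves the last assertion.
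\end{proof}

\begin{remark}
Part (b) is the multiobjective counterpart of the zigzagging bounds of \cite{CC,Wolfe}. As stated in \cite[Theorem~2.8]{Survey}, those bounds lose a logarithmic factor and hold for infinitely many $k$; they do not assume (SC). Finite identification of the optimal face, as in part (a), is classically obtained with away steps \cite{GM}.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

We first consider squared distances $F_j(x)=\frac12\|x-b_j\|^2$, as in the first examples of \cite{GGM}. If the points $b_j$ affinely span $\R^n$, then $JF$ is injective everywhere. Theorem~\ref{main} then applies to every compact convex set and every starting point.

Let $\X$ be a polytope. Since $\C^*$ is nonempty and orthogonal to $T$, condition (R) holds exactly when no nonzero vector of $T$ is orthogonal to all the differences $b_j-b_1$. For almost all $(b_1,\dots,b_m)$, this is true on every face of dimension at most $m-1$. The two parts of Theorem~\ref{poly} are then separated by the dimension of $\Phi$ alone. On the probability simplex, for instance, part (a) is the case in which $x^*$ has at most $m$ positive coordinates.

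In the slow example of \cite[Section~5]{GGM}, $\X$ is the planar $\ell_1$-ball, $b_1=(-0.6,-0.6)$ and $b_2=(-0.5,-0.5)$. There $b_1-b_2$ is orthogonal to the edge containing the limit, and the slowdown depends on this coincidence. If $b_1-b_2$ is orthogonal to no edge, then $K(x^*)$ is pointed at every boundary limit, and every run converges faster than any power of $k$.

Both sides of the threshold occur for every $m$. Let
\[
\X=[0,1]\times[-1,1]^d,\qquad b_j=(-1,y_j),\quad y_1=0,\qquad x^0=(1/4,0),\qquad L=1,
\]
with $d\ge1$, and write $x=(z,y)$. Since $F_1$ decreases, all iterates satisfy $\|y\|\le3/4$. Every gradient has a positive first coordinate. So all the $p^k$ and all weak Pareto points lie in the facet $\{z=0\}$. This facet is $\Phi$, and (SC) holds.

If $d\le m-1$ and the $y_j$ affinely span $\R^d$, then the run reaches the facet, and it either terminates or converges linearly. If $d\ge m$, basic solutions have $\|y\|_\infty=1$, by the argument in the proof of Theorem~\ref{poly}(b). No stepsize can then equal one, so the run is infinite and every objective converges at the exact rate $\Theta(1/k)$.

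The last example shows that Theorem~\ref{main} is sharp for $M=1$, and that (SC) cannot be dropped from Theorem~\ref{poly}(a). Let $\X$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$, and let
\begin{equation}\label{ex}
F_1(s,t)=\tfrac12(s-t)^2+\tfrac12t^2+\tfrac25|s|^{5/2},\qquad F_2(s,t)=F_1(s,t)+t .
\end{equation}
These functions are $C^2$ and satisfy (A1) and (A2) with $\mu=1/3$ and $L=4$. The origin is the unique minimizer of both on $\X$, so it is the only weak Pareto point. Its critical cone is the ray $\R_+\times\{0\}$. Condition (R) holds because $T=\{0\}$. Condition (SC) fails because $\nabla F_1(0)=0$.

\begin{proposition}\label{sharp}
Apply M-FW to \eqref{ex} from $x^0=(t_0/2,t_0)$, and break ties in step (1) in favour of the origin. If $t_0>0$ is small enough, the run is infinite and $h_j(x^k)=\exp(-\Theta(\sqrt k))$ for $j=1,2$.
\end{proposition}

\begin{proof}
The upper bound is Theorem~\ref{main} with $M=1$. For the lower bound, put $w:=t-s-s^{3/2}$, so that $\nabla F_1=(-w,\,2t-s)$. Consider the region
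\[
\Omega:=\{(s,t):\ 0<t\le t_0,\ s\ge t/2,\ w\ge-t^2\}.
\]
It contains $x^0$, where $w>0$. In $\Omega$ we have $s\le t$ and $w\le t/2$. All estimates below hold for $t_0$ small enough, and a superscript $+$ refers to the next iterate.

Let $x=(s,t)\in\Omega$. Since $2t-s>0$, the minimizers of $\inner{\nabla F_1(x)}{\cdot}$ lie on the lower edge of $\X$. For $p$ on that edge, $\inner{\nabla F_2(x)}{p-x}=\inner{\nabla F_1(x)}{p-x}-t$. So step (1) has the same solutions and value as the linear problem for $F_1$. It returns $(1,0)$ if $w>0$, which we call an A-step. It returns the origin if $w\le0$, which we call a B-step.

\smallskip\noindent\emph{A-steps.}
Here $g=w(1-s)+t(2t-s)$ and $\|d\|^2=1+\Ord(t)$. Hence
\[
\tfrac15(w+t^2)\le\gamma\le\tfrac13w+\tfrac12t^2 .
\]
We have $s^+=s+\gamma(1-s)$ and $t^+=(1-\gamma)t$. Therefore $w-w^+=\gamma(1+t-s)+(s^+)^{3/2}-s^{3/2}$ lies in $[\gamma,\frac32\gamma]$, and
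\begin{equation}\label{Astep}
\tfrac12w-\tfrac34t^2\le w^+\le w-\tfrac15t^2 .
\end{equation}
In particular $w^+\ge-(t^+)^2$, so $x^+\in\Omega$.

Consider a maximal sequence of consecutive A-steps that starts from the values $t$ and $w$. Its stepsizes sum to at most $w+t^2\le t$, so the second coordinate stays in $[t/2,t]$. By \eqref{Astep}, the sequence is finite. Let $N$ be its length. Each step at most halves the sum of the current value of $w$ and the constant $\frac32t^2$, and the final value of $w$ is nonpositive. Hence
\begin{equation}\label{Arun}
2^N\ge\frac{2w}{3t^2}.
\end{equation}

\smallskip\noindent\emph{B-steps.}
Here $-t^2\le w\le0$, so $s=t(1+\Ord(\sqrt t))$. It follows that
\[
\gamma=\frac{-ws+t(2t-s)}{4(s^2+t^2)}=\frac18+\Ord(\sqrt t).
\]
Since $x^+=(1-\gamma)x$ and $\frac78\big(1-\sqrt{7/8}\big)>\frac1{20}$, we get
\[
w^+=(1-\gamma)\Big(w+\big(1-\sqrt{1-\gamma}\big)s^{3/2}\Big)\ge\frac{t^{3/2}}{20}.
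\]
Thus $x^+\in\Omega$. By \eqref{Arun}, at least $\frac12\log_2(1/t)-5$ A-steps follow.

\smallskip
The run therefore stays in $\Omega$ and never stops. Let $\tau_i$ be the second coordinate at the $i$th B-step. The estimates above give $\tau_i/4\le\tau_{i+1}\le0.9\,\tau_i$. So the $i$th B-step is followed by at least $c(i-1)-5$ A-steps, for an absolute constant $c>0$. The first $k$ iterations thus contain only $\Ord(\sqrt k)$ B-steps, and the second coordinate of $x^k$ is at least $\exp(-\Ord(\sqrt k))$. Since $F_2\ge F_1\ge t^2/2$ on $\X$, the lower bound follows.
\end{proof}

\section{Conclusion}\label{sec:end}

The requirement that all objectives decrease can do the work usually done by curvature of the feasible set. A pointed critical cone gives the M-FW method a stretched-exponential rate on every compact convex set. On polytopes with strict complementarity, the method identifies faces of dimension up to $m-1$ and converges linearly under a rank condition, while zigzagging returns in dimension $m$.

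The constants in our bounds depend on the run, so the results describe asymptotic rates and are not uniform complexity estimates. The exponent $1/(M+1)$ is optimal for $M=1$. We do not know the optimal exponent for larger $M$, or whether some positive exponent works for all pointed cones.

\begin{thebibliography}{99}\small

\bibitem{AFP} P. B. Assun\c{c}\~ao, O. P. Ferreira, and L. F. Prudente. Conditional gradient method for multiobjective optimization. \emph{Comput. Optim. Appl.}, 78:741--768, 2021.

\bibitem{Survey} G. Braun, A. Carderera, C. W. Combettes, H. Hassani, A. Karbasi, A. Mokhtari, and S. Pokutta. Conditional gradient methods. arXiv:2211.14103.

\bibitem{CC} M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. \emph{SIAM J. Control}, 6:509--516, 1968.

\bibitem{CZTY} W. Chen, Y. Zhao, L. Tang, and X. Yang. A tight surrogate-based adaptive step size for the multiobjective conditional gradient method. arXiv:2609.21831, 2026.

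\bibitem{CZZW} W. Chen, Y. Zhu, Y. Zhao, and W. Wu. Conditional gradient methods with weighted averaged gradients for multiobjective optimization. arXiv:2612.37490, 2026.

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25:1211--1239, 2015.

\bibitem{kFW} L. Ding, J. Fan, and M. Udell. $k$FW: a Frank-Wolfe style algorithm with stronger subproblem oracles. arXiv:2006.16142, 2020.

\bibitem{FanTang} Z. Fan and L. Tang. Decomposition-invariant pairwise Frank-Wolfe algorithm for constrained multiobjective optimization. arXiv:2409.04671, 2024.

\bibitem{Garber} D. Garber. Linear convergence of Frank-Wolfe for rank-one matrix recovery without strong convexity. \emph{Math. Program.}, 199:87--121, 2023.

\bibitem{GH} D. Garber and E. Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. In \emph{Proc. ICML}, 2015.

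\bibitem{Away} D. S. Gon\c{c}alves, M. L. N. Gon\c{c}alves, and J. G. Melo. An away-step Frank-Wolfe algorithm for constrained multiobjective optimization. \emph{Comput. Optim. Appl.}, 88:759--781, 2024.

\bibitem{GGM} D. S. Gon\c{c}alves, M. L. N. Gon\c{c}alves, and J. G. Melo. Improved convergence rates for the multiobjective Frank-Wolfe method. arXiv:2406.06457, 2024.

\bibitem{GM} J. Gu\'elat and P. Marcotte. Some comments on Wolfe's `away step'. \emph{Math. Program.}, 35:110--119, 1986.

\bibitem{Halbey} J. Halbey, C. Roux, and S. Pokutta. Curvature-dependent lower bounds for Frank-Wolfe. arXiv:2605.10595, 2026.

\bibitem{Hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{KAP} T. Kerdreux, A. d'Aspremont, and S. Pokutta. Projection-free optimization on uniformly convex sets. In \emph{Proc. AISTATS}, 2021.

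\bibitem{MP} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata}, 38:211--227, 1991.

\bibitem{Pokutta} S. Pokutta. Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026.

\bibitem{Radzik} T. Radzik. Newton's method for fractional combinatorial optimization. In \emph{Proc. FOCS}, 1992.

\bibitem{TFY} H. Tanabe, E. H. Fukuda, and N. Yamashita. New merit functions for multiobjective optimization and their properties. \emph{Optimization}, 73, 2024.

\bibitem{Wolfe} P. Wolfe. Convergence theory in nonlinear programming. In \emph{Integer and Nonlinear Programming}, pages 1--36. North-Holland, 1970.

\end{thebibliography}

\end{document}
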